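\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\DeclareMathOperator{\spn}{span}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}

\title{Sharp convergence bounds for nonsymmetric algebraic V-cycle multigrid
methods with oblique coarse-grid corrections}
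\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nabben and Rooch recently carried McCormick's V-cycle bound over to
nonsymmetric and indefinite matrices. They require that all coarse-grid
corrections are orthogonal in inner products inherited from an HPD matrix $B$,
and that the post-smoother is the adjoint of the pre-smoother. We remove both
requirements. For a Petrov--Galerkin hierarchy with nonsingular coarse matrices
we assume McCormick's smoothing property twice: for the pre-smoother with
constant $\alpha$ in a quotient norm, and for the post-smoother with constant
$\beta$ in the Galerkin norm. If the coarse-grid corrections are bounded by
$\gamma$ as maps between these norms, we determine the exact worst-case
convergence factor for every number of levels. For $\alpha,\beta<1$, its
supremum over the number of levels is $\sqrt{\alpha\beta}$ in the orthogonal
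case $\gamma=1$, and it is $\gamma\sqrt{\alpha\beta/((1-\alpha)(1-\beta))}$ for
every $\gamma>1$. So for $\alpha=\beta$ and $\gamma>1$, these assumptions
guarantee uniform convergence if and only if $\alpha<1/(1+\gamma)$. Under an
additional sector condition, which admits nonnormal smoothers, $\nu$ pre- and
post-smoothing steps give a level-independent bound of order $1/\nu$.
\end{abstract}

\section{Introduction}

Algebraic multigrid (AMG) methods \cite{BMR85,RS87} solve a nonsingular linear
system $Ax=b$ by combining a simple smoother with corrections from a hierarchy
of smaller systems. The V-cycle is the cheapest standard way to traverse this
hierarchy. If $A$ is Hermitian positive definite (HPD), its convergence in the
$A$-norm is classical \cite{BH83,McC85}. McCormick \cite{McC85} showed that a
single inequality with a constant $\alpha<1$, linking the smoother to the coarse
space on each level, bounds the norm of the symmetric V-cycle by $\alpha$. Napov
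and Notay \cite{NN10} found this to be the best of the classical bounds that
involve two levels at a time.

For nonsymmetric matrices the coarse-grid correction is usually an oblique
projection, which can amplify the error. Two-grid methods have been analyzed in
\cite{BMMRS10,Lot17,Not20}, among others. Manteuffel and Southworth \cite{MS19}
proved convergence of the W-cycle in the $\sqrt{A^HA}$-norm under approximation
and stability assumptions. For elliptic problems with lower-order nonsymmetric
terms, the V-cycle converges uniformly if the coarsest grid is fine enough
\cite{BKP94}. In general the V-cycle is more delicate than the W-cycle. Wong
\cite{Won26} gave HPD examples with scaled, non-Galerkin coarse matrices in
which the former diverges and the latter converges.

Obliqueness can be avoided by using \emph{compatible} transfer operators
\cite{SM24}. Given an HPD matrix $B$, the interpolation $P$ and the restriction
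$R$ are coupled by $\calR(P)=\calR(B^{-1}A^HR)$, which makes the coarse-grid
correction $B$-orthogonal. Nabben and Rooch developed a two-grid theory on this
basis \cite{NR26a}. In \cite[Theorem~4.2]{NR26b}, the result closest to ours,
they obtained McCormick's bound $\alpha$ for nonsymmetric and indefinite
matrices. They assume compatibility on every level and one smoothing step on
each side, with the post-smoother adjoint to the pre-smoother. Compatibility is
restrictive. It generally fails for $R=P$, and also when $R$ and $P$ are
constructed independently.

Here we determine what becomes of this bound without compatibility. Each coarse
level then carries two natural norms, a Galerkin norm and a quotient norm, which
coincide in the compatible case. We assume McCormick's inequality with constant
$\alpha$ for the pre-smoother in the quotient norm, and with constant $\beta$
for the post-smoother in the Galerkin norm. A third constant $\gamma\ge1$ bounds
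the coarse-grid correction as a map between these norms. We show that a scalar
recursion in these constants, which may depend on the level, bounds the $B$-norm
of the V-cycle (Theorem~\ref{thm:main}). For all values of the constants and
every number of levels, the bound is attained, even by the spectral radius
(Theorem~\ref{thm:sharp}). For fixed $\alpha=\beta<1$, the supremum over the
number of levels is
\[
  \alpha \quad\text{if }\gamma=1,
  \qquad\qquad
  \frac{\gamma\,\alpha}{1-\alpha}\quad\text{if }\gamma>1 .
\]
The first value is the bound of \cite{NR26b}. The second shows that obliqueness
does not accumulate over the levels, but also that the worst case is
discontinuous at $\gamma=1$. For $\alpha\ge1/2$, an arbitrarily small
obliqueness can cause divergence. If the smoothers satisfy a uniform sector
condition, a level-independent number of smoothing steps compensates for any
fixed $\gamma$. We also show that no level-independent bound holds for $\gamma>1$
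if the quotient norm is replaced by the Galerkin norm.

As in \cite{McC85,NR26b}, the upper bound is proved by induction over the
levels. We estimate the sesquilinear form of the whole cycle instead of the norm
of a half cycle. Separate conditions on interpolation and restriction appear
earlier in \cite{Lot17,MS19}, and pre- and post-smoothers are related by duality
in the W-cycle analysis of \cite{BLS14}.

Section~\ref{sec:pre} collects the notation and three lemmas. In
Section~\ref{sec:two} we bound two-grid methods with an inexact coarse solve and
compare different numbers of smoothing steps. Section~\ref{sec:V} contains the
V-cycle bound, the proof of its sharpness, and an application.

\section{Notation and preliminary results}\label{sec:pre}

For an HPD matrix $B$ we write $\ip{x,y}_B=y^HBx$ and
$\norm{x}_B=\ip{x,x}_B^{1/2}$. The distance of $x$ from a subspace $\calU$ in
this norm is $d_B(x,\calU)$. If $G$ is a second HPD matrix, we set
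\[
  \norm{X}_{G\to B}=\max_{e\ne0}\frac{\norm{Xe}_B}{\norm{e}_G},
  \qquad \norm{X}_B=\norm{X}_{B\to B}.
\]
The relation $G\le B$ means that $\norm{x}_G\le\norm{x}_B$ for all $x$. It
implies that $\norm{X}_B$ and $\norm{X}_G$ are both at most $\norm{X}_{G\to B}$.
Range, kernel and spectral radius are denoted by $\calR(X)$, $\calN(X)$ and
$\rho(X)$. The $B$-adjoint $X^+=B^{-1}X^HB$ satisfies
$\norm{X^+}_B=\norm{X}_B$ and $\calN(X^+)=\calR(X)^{\perp_B}$. We call $X$
$B$-self-adjoint if $X^+=X$, and $B$-normal if $X^+X=XX^+$.

For $\alpha\in(0,1]$ let $\kappa_\alpha=\alpha/(1-\alpha)$, with the convention
$\kappa_1^{-1}=0$.

\begin{definition}
A matrix $S$ is an \emph{$\alpha$-smoother for $\calU$ in the $B$-norm} if
\begin{equation}\label{eq:smoother}
  \norm{Se}_B^2+\kappa_\alpha^{-1}\,d_B(Se,\calU)^2\le\norm{e}_B^2
  \qquad\text{for all } e .
\end{equation}
\end{definition}

This is the adjoint form of McCormick's smoothing property, as the next lemma
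recalls.

\begin{lemma}\label{lem:McC}
Let $Q$ be the $B$-orthogonal projection onto $\calU$. Then
\eqref{eq:smoother} is equivalent to
\begin{equation}\label{eq:McC}
  \norm{S^+e}_B^2\le\alpha\norm{(I-Q)e}_B^2+\norm{Qe}_B^2
  \qquad\text{for all } e .
\end{equation}
\end{lemma}

\begin{proof}
The matrix $W=Q+\alpha^{-1/2}(I-Q)$ is nonsingular and $B$-self-adjoint.
Inequality \eqref{eq:smoother} says $\norm{WS}_B\le1$, and \eqref{eq:McC} says
$\norm{S^+W}_B\le1$. These two norms are equal.
\end{proof}

For $s\in[0,\pi/2]$ and $\phi\in[0,\pi/2)$ we define
\[
  h_\alpha(s)=\bigl(1+\kappa_\alpha^{-1}\sin^2s\bigr)^{1/2}
             =\bigl(\cos^2s+\alpha^{-1}\sin^2s\bigr)^{1/2},
  \qquad
  c_\phi(s)=\cos\bigl(\max\{s-\phi,0\}\bigr).
\]
The following lemma is a form of the well-known relation between the norm of a
projection and the angle between its range and kernel, cf.\
\cite[Section~2.3]{SM24}.

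\begin{lemma}\label{lem:angle}
Let $\Theta$ be a projection with $\norm{I-\Theta}_B\le1/\cos\phi$. If
$d_B(x,\calR(\Theta))=\norm{x}_B\sin s$, then
$d_B(x,\calN(\Theta))\le\norm{x}_B\,c_\phi(s)$.
\end{lemma}

\begin{proof}
We may assume $\norm{x}_B=1$ and $s>\phi$. Write $x=v\cos s+u\sin s$, where
$v\in\calR(\Theta)$, $\norm{v}_B\le1$, and $u$ is a unit vector in
$\calR(\Theta)^{\perp_B}$. Let $w=u-\Theta u\in\calN(\Theta)$, and define
$\psi\in[0,\pi/2)$ by $\tan\psi=\norm{\Theta u}_B$. Then
$\norm{w}_B=1/\cos\psi$, so $\psi\le\phi$. Hence
\[
  \frac{\abs{\ip{x,w}_B}}{\norm{w}_B}
  \ge(\sin s-\cos s\tan\psi)\cos\psi=\sin(s-\psi)\ge\sin(s-\phi),
\]
and the distance of $x$ from $\spn\{w\}$ is at most $\cos(s-\phi)$.
\end{proof}

Now let $P,R\in\C^{n\times n_c}$, $0<n_c<n$, be such that $A_c=R^HAP$ is
nonsingular. We set
\[
  Z=A_c^{-1}R^HA,\qquad \Pi=PZ .
\]
Since $ZP=I$, the matrix $\Pi$ is a projection. It satisfies
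$\calR(\Pi)=\calR(P)$, $\calN(\Pi)=\calN(Z)$ and
$\calR(\Pi^+)=\calR(B^{-1}A^HR)$. The coarse space is embedded in the fine space
by $P$, and it is a quotient of the fine space by $Z$. Accordingly, we define
\begin{equation}\label{eq:norms}
  B_c=P^HBP,\qquad G_c=(ZG^{-1}Z^H)^{-1},
\end{equation}
and call the induced norms the \emph{Galerkin norm} and the \emph{quotient
norm}.

\begin{lemma}\label{lem:quot}
Let $G\le B$ be HPD. Then the following statements hold:
\begin{enumerate}[(1)]
\item $\norm{Zx}_{G_c}=d_G(x,\calN(\Pi))$ for all $x$.
\item $G_c\le B_c$.
\item If $G=B$ and $\Pi$ is $B$-orthogonal, then $G_c=B_c$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $Q=G^{-1}Z^HG_cZ$ is a $G$-self-adjoint projection with kernel
$\calN(Z)$. Thus $d_G(x,\calN(\Pi))^2=x^HGQx=\norm{Zx}_{G_c}^2$. For $x=Pv$ this
gives $\norm{v}_{G_c}\le\norm{Pv}_G\le\norm{v}_{B_c}$. Under the assumptions of
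(3), both inequalities are equalities.
\end{proof}

\section{Two-grid convergence theory for oblique corrections}\label{sec:two}

Let $S$ and $T$ be the error propagation matrices of pre- and post-smoothing.
Each has the form $I-M^{-1}A$, where we do not need the approximate inverse
$M^{-1}$ to be nonsingular. If the coarse system is solved by a method with
error propagation matrix $E_c$, the two-grid error operator is
\begin{equation}\label{eq:E}
  E=T\bigl(I-P(I-E_c)Z\bigr)S=T(I-\Pi+PE_cZ)S .
\end{equation}
For HPD matrices $G\le B$ and constants $\alpha,\beta\in(0,1]$, $\gamma\ge1$, we
use three assumptions:
\begin{enumerate}
\item[(A1)] $S$ is an $\alpha$-smoother for $\calR(P)$ in the $G$-norm.
\item[(A2)] $T^+$ is a $\beta$-smoother for $\calR(B^{-1}A^HR)$ in the $B$-norm.
\item[(A3)] $\norm{I-\Pi}_{G\to B}\le\gamma$.
\end{enumerate}
For given norms, (A1) involves only the pre-smoother and the interpolation, and
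(A2) only the post-smoother and the restriction. The transfer operators are
coupled only through (A3). If $\gamma=1$, then $\norm{I-\Pi}_B=1$, so $\Pi$ is
$B$-orthogonal. We always define $\phi\in[0,\pi/2)$ by $\gamma=1/\cos\phi$.

\subsection{Convergence results}

All our bounds are expressed through the function
\begin{equation}\label{eq:F}
  F(r)=F(r;\alpha,\beta,\gamma)
  =\max_{s,t\in[0,\pi/2]}
   \frac{\gamma\sin s\sin t+r\,c_\phi(s)\,c_\phi(t)}{h_\alpha(s)\,h_\beta(t)},
  \qquad r\ge0 .
\end{equation}
It is nondecreasing in $r$.

\begin{theorem}\label{thm:two}
Let (A1)--(A3) hold, and let $\norm{E_c}_{G_c\to B_c}\le r$. Then
$\norm{E}_{G\to B}\le F(r)$.
\end{theorem}

\begin{proof}
Let $\norm{e}_G=\norm{z}_B=1$, and set $x=Se$, $y=T^+z$. Choose
$s,t\in[0,\pi/2]$ with
\[
  d_G(x,\calR(\Pi))=\norm{x}_G\sin s,\qquad
  d_B(y,\calR(\Pi^+))=\norm{y}_B\sin t .
\]
By (A1) and (A2) we have $\norm{x}_G\le1/h_\alpha(s)$ and
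$\norm{y}_B\le1/h_\beta(t)$. From \eqref{eq:E} we obtain
\begin{equation}\label{eq:split}
  \ip{Ee,z}_B=\ip{(I-\Pi)x,y}_B+\ip{PE_cZx,y}_B .
\end{equation}
The first term does not change if we add an element of $\calR(\Pi)$ to $x$ or an
element of $\calR(\Pi^+)$ to $y$. Hence (A3) gives
\[
  \abs{\ip{(I-\Pi)x,y}_B}\le\gamma\,\norm{x}_G\norm{y}_B\sin s\sin t .
\]
The second term does not change if we add an element of
$\calN(\Pi^+)=\calR(P)^{\perp_B}$ to $y$. With \eqref{eq:norms} and
Lemma~\ref{lem:quot}~(1) it follows that
\[
  \abs{\ip{PE_cZx,y}_B}\le\norm{E_cZx}_{B_c}\,d_B(y,\calN(\Pi^+))
  \le r\,d_G(x,\calN(\Pi))\,d_B(y,\calN(\Pi^+)).
\]
Since $G\le B$, (A3) implies $\norm{I-\Pi}_G\le\gamma$ and
$\norm{I-\Pi^+}_B\le\gamma$. We apply Lemma~\ref{lem:angle} to $\Pi$ in the
$G$-norm and to $\Pi^+$ in the $B$-norm. This bounds the second term by
$r\norm{x}_G\norm{y}_B\,c_\phi(s)c_\phi(t)$. Altogether,
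$\abs{\ip{Ee,z}_B}\le F(r)$.
\end{proof}

To iterate this estimate we need some properties of $F$.

\begin{proposition}\label{prop:F}
The function $F$ has the following properties:
\begin{enumerate}[(1)]
\item If $\gamma=1$, then $F(r)=\max\{r,\sqrt{\alpha\beta}\}$.
\item Let $\alpha,\beta<1$, $r_\infty=\gamma\sqrt{\kappa_\alpha\kappa_\beta}$
and $\varepsilon=\sin^2\phi/\max\{\kappa_\alpha,\kappa_\beta\}$. Then
\[
  \frac{r+\varepsilon r_\infty}{1+\varepsilon}\le F(r)\le\max\{r,r_\infty\}.
\]
\item Let $a\ge\gamma\sqrt{\alpha\beta}$ and
$\tau=\max\{\alpha,\beta\}\sin^2\phi$. Then
$F(a\exp u)\le a\exp\sqrt{u^2+2\tau}$ for all $u\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) We have $c_0(s)=\cos s$. The vector
$(\cos s,\alpha^{-1/2}\sin s)/h_\alpha(s)$ runs through all nonnegative unit
vectors in $\mathbb R^2$, and likewise for $t$ and $\beta$. So $F(r)$ is the
spectral norm of $\operatorname{diag}(r,\sqrt{\alpha\beta})$.

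(2) Since $c_\phi\le1$, the numerator in \eqref{eq:F} is at most
\[
  \max\{r,r_\infty\}
  \Bigl(1+\frac{\sin s}{\sqrt{\kappa_\alpha}}\,
          \frac{\sin t}{\sqrt{\kappa_\beta}}\Bigr)
  \le\max\{r,r_\infty\}\,h_\alpha(s)h_\beta(t).
\]
For the lower bound choose $\sin^2s=\varepsilon\kappa_\alpha$ and
$\sin^2t=\varepsilon\kappa_\beta$. Then $s,t\le\phi$, so
$c_\phi(s)=c_\phi(t)=1$, and the quotient in \eqref{eq:F} equals
$(\varepsilon r_\infty+r)/(1+\varepsilon)$.

(3) If $\tau=0$, then $\gamma=1$ and (1) applies. Otherwise let
$v=\sqrt{u^2+2\tau}$, $\lambda=\exp(u-v)$ and $\mu=\exp(-v)$. Then
$\lambda,\mu\in(0,1)$ and
\begin{equation}\label{eq:lm}
  (\lambda^{-1}-1)(\mu^{-1}-1)\ge(v-u)v\ge\tfrac12(v^2-u^2)=\tau .
\end{equation}
With $\psi=\min\{s,\phi\}$ we have $c_\phi(s)=\cos\psi\cos s+\sin\psi\sin s$.
The Cauchy--Schwarz inequality gives
\[
  c_\phi(s)^2\le
  \Bigl(\cos^2\psi+\frac{\alpha\sin^2\psi}{1-\mu}\Bigr)
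  \Bigl(\cos^2s+\frac{1-\mu}{\alpha}\sin^2s\Bigr).
\]
Since $\alpha\le1$, the first factor is at most
$1+\alpha\sin^2\psi\cdot\mu/(1-\mu)$, which is at most $\lambda^{-1}$ by
\eqref{eq:lm}. Hence
\[
  \lambda\,c_\phi(s)^2+\mu\,\alpha^{-1}\sin^2s\le h_\alpha(s)^2 ,
\]
and the same holds for $t$ and $\beta$. For $r=a\exp u$, the numerator in
\eqref{eq:F} is therefore at most
\[
  a\exp(v)\Bigl(\mu\,\frac{\sin s\sin t}{\sqrt{\alpha\beta}}
  +\lambda\,c_\phi(s)c_\phi(t)\Bigr)\le a\exp(v)\,h_\alpha(s)h_\beta(t),
\]
again by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Comparison results}

We now compare the constants of $S$ and $S^\nu$. For self-adjoint positive
semidefinite smoothers, the decay like $1/\nu$ is classical \cite{BH83,McC85}.
Without further assumptions there need not be any gain.

\begin{example}
Let $B=I$, let $b_1,\dots,b_{\nu+1}$ be an orthonormal basis, and let
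$\calU=\spn\{b_1,\dots,b_\nu\}$. Set $Sb_j=b_{j+1}$ for $j<\nu$,
$Sb_\nu=\sqrt\alpha\,b_{\nu+1}$ and $Sb_{\nu+1}=0$. Then $S$ is an
$\alpha$-smoother for $\calU$. Since $S^\nu b_1=\sqrt\alpha\,b_{\nu+1}$, the
matrix $S^\nu$ admits no smaller constant.
\end{example}

If $\norm{S}_B\le1$, then $[x]=(\norm{x}_B^2-\norm{Sx}_B^2)^{1/2}$ is a
seminorm. We say that $S$ satisfies the \emph{sector condition} with constant
$m$ in the $B$-norm if
\begin{equation}\label{eq:sector}
  \abs{\ip{(I-S)x,y}_B}\le m\,[x]\,[y]\qquad\text{for all }x,y .
\end{equation}
This does not require normality: every $S$ with $\norm{S}_B<1$ satisfies
\eqref{eq:sector} for some $m$. If $S$ is $B$-self-adjoint with eigenvalues in
$[0,1]$, one can take $m=1$. The next proof adapts the time-weighted energy
estimates used for parabolic equations, see e.g.\ \cite{Tho06}.

\begin{theorem}\label{thm:steps}
Let $S$ be an $\alpha$-smoother for $\calU$ in the $B$-norm with $\alpha<1$, and
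let \eqref{eq:sector} hold. Then for every $\nu\ge1$ the matrix $S^\nu$ is an
$\alpha'$-smoother for $\calU$ in the $B$-norm, where
$\kappa_{\alpha'}=(1+4m)\kappa_\alpha/\nu$.
\end{theorem}

\begin{proof}
Let $u_j=S^je$ and $w_j=u_j-u_{j+1}=(I-S)u_j$, so that $w_{j+1}=Sw_j$. Set
\[
  U=\sum_{j=0}^{\nu-1}[u_j]^2=\norm{e}_B^2-\norm{S^\nu e}_B^2,
  \qquad W=\sum_{j=0}^{\nu-1}(j+1)^2[w_j]^2 .
\]
We have $[w_j]^2=\norm{w_j}_B^2-\norm{w_{j+1}}_B^2$, and \eqref{eq:sector} gives
$\norm{w_j}_B^2\le m[u_j][w_j]$. Summation by parts yields
\[
  W\le\sum_{j=0}^{\nu-1}(2j+1)\norm{w_j}_B^2
   \le2m\sum_{j=0}^{\nu-1}(j+1)[w_j][u_j]\le2m\sqrt{WU}.
\]
Thus $\sqrt W\le2m\sqrt U$. Since
$[u_{j+1}]^2-[u_j]^2\le[w_j]([u_j]+[u_{j+1}])$, a second summation by parts
gives
\[
  \nu[u_{\nu-1}]^2=U+\sum_{j=0}^{\nu-2}(j+1)\bigl([u_{j+1}]^2-[u_j]^2\bigr)
  \le U+2\sqrt{WU}\le(1+4m)U .
\]
Finally, \eqref{eq:smoother} applied to $u_{\nu-1}$ shows that
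$d_B(S^\nu e,\calU)^2\le\kappa_\alpha[u_{\nu-1}]^2\le\kappa_{\alpha'}U$.
\end{proof}

\section{Sharp convergence bounds for V-cycle multigrid}\label{sec:V}

We number the levels from $0$ (finest) to $L\ge1$ (coarsest), with dimensions
$n=n_0>\dots>n_L\ge1$. Let $A_0=A$, let $B_0=B$ be HPD, and let $G_0\le B$ be
HPD. The basic choice is $G_0=B$. For $k=0,\dots,L-1$ let
$P_k,R_k\in\C^{n_k\times n_{k+1}}$ be any matrices for which $A_{k+1}$ below is
nonsingular, and set
\begin{equation}\label{eq:hier}
\begin{aligned}
  A_{k+1}&=R_k^HA_kP_k, & Z_k&=A_{k+1}^{-1}R_k^HA_k, & \Pi_k&=P_kZ_k,\\
  B_{k+1}&=P_k^HB_kP_k, & G_{k+1}&=(Z_kG_k^{-1}Z_k^H)^{-1}. &&
\end{aligned}
\end{equation}
By Lemma~\ref{lem:quot}~(2) we have $G_k\le B_k$ on all levels. The recursion
for $G_k$ can also be written as
\begin{equation}\label{eq:C}
  G_k=A_k^HC_k^{-1}A_k,\qquad C_0=AG_0^{-1}A^H,\qquad C_{k+1}=R_k^HC_kR_k ,
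\end{equation}
so the $G_k$-norm of an error is a dual norm of its residual. The matrices $B_k$
and $G_k$ are needed only for the analysis. With smoothers $S_k$ and $T_k$, the
V-cycle error operators are
\begin{equation}\label{eq:V}
  E_L=0,\qquad E_k=T_k\bigl(I-P_k(I-E_{k+1})Z_k\bigr)S_k .
\end{equation}
Adjoints on level $k$ are taken with respect to $B_k$.

We call the V-cycle \emph{admissible with constants
$(\alpha_k,\beta_k,\gamma_k)$} if, for $k=0,\dots,L-1$, the matrices of level
$k$ satisfy (A1)--(A3) with these constants and with the norms given by $G_k$
and $B_k$. We write $\gamma_k=1/\cos\phi_k$ and define
\begin{equation}\label{eq:rec}
  r_L=0,\qquad r_k=F(r_{k+1};\alpha_k,\beta_k,\gamma_k),\quad k=L-1,\dots,0 .
\end{equation}

\begin{theorem}\label{thm:main}
Let the V-cycle \eqref{eq:hier}, \eqref{eq:V} be admissible with constants
$(\alpha_k,\beta_k,\gamma_k)$. Then
\[
  \norm{E_k}_{B_k}\le\norm{E_k}_{G_k\to B_k}\le r_k,\qquad k=0,\dots,L .
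\]
If all $\alpha_k,\beta_k<1$, then, independently of the number of levels,
\begin{equation}\label{eq:uniform}
  \norm{E_0}_B\le\max_k\ \gamma_k
  \sqrt{\frac{\alpha_k\beta_k}{(1-\alpha_k)(1-\beta_k)}} .
\end{equation}
For all values of the constants,
\begin{equation}\label{eq:exp}
  \norm{E_0}_B\le\Bigl(\max_k\gamma_k\sqrt{\alpha_k\beta_k}\Bigr)
  \exp\sqrt{2\sum\nolimits_{k}\max\{\alpha_k,\beta_k\}\,(1-\gamma_k^{-2})}\,.
\end{equation}
\end{theorem}

\begin{proof}
The first statement follows from Theorem~\ref{thm:two} by induction from $L$ to
$0$. By Proposition~\ref{prop:F}~(2), no $r_k$ exceeds the right-hand side of
\eqref{eq:uniform}. For \eqref{eq:exp}, let
$a=\max_k\gamma_k\sqrt{\alpha_k\beta_k}$ and
$\tau_k=\max\{\alpha_k,\beta_k\}\sin^2\phi_k$. We have $r_L\le a$.
Proposition~\ref{prop:F}~(3) and the monotonicity of $F$ then give
$r_k\le a\exp\sqrt{2(\tau_k+\dots+\tau_{L-1})}$ by induction.
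\end{proof}

\begin{remark}\label{rem:Theta}
Assumption (A3) is a standard stability requirement. Let $G_0=B$, and let
$\Theta_k=P_0\cdots P_{k-1}Z_{k-1}\cdots Z_0$ be the Petrov--Galerkin projection
from the finest level onto level $k$, with $\Theta_0=I$. The product
$P_0\cdots P_{k-1}$ is an isometry from the $B_k$-norm to the $B$-norm. By
Lemma~\ref{lem:quot}~(1), $Z_{k-1}\cdots Z_0$ maps the unit ball of the $B$-norm
onto that of the $G_k$-norm. Therefore
\[
  \norm{I-\Pi_k}_{G_k\to B_k}=\norm{\Theta_k-\Theta_{k+1}}_B
  \le2\max_j\norm{\Theta_j}_B .
\]
\end{remark}

For compatible transfer operators we obtain the following result. Its first part
is \cite[Theorem~4.2]{NR26b}. Its second part is proved in
\cite[Corollary~4.5]{NR26b} for $B_k$-self-adjoint smoothers only.

\begin{corollary}\label{cor:comp}
Let $\calR(P_k)=\calR(B_k^{-1}A_k^HR_k)$ on all levels, and let each $S_k$
satisfy \eqref{eq:McC} in the $B_k$-norm with $Q=\Pi_k$ and $\alpha\in(0,1)$.
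\begin{enumerate}[(1)]
\item If $T_k=S_k^+$ for all $k$, then $\norm{E_0}_B\le\alpha$.
\item If $T_k=S_k$ and $S_k$ is $B_k$-normal for all $k$, then
$\norm{E_0}_B\le\alpha$.
\item If $T_k=S_k$ for all $k$, then $\norm{E_0}_B\le\sqrt\alpha$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $G_0=B$. Each $\Pi_k$ is $B_k$-orthogonal, so $G_k=B_k$ by
Lemma~\ref{lem:quot}~(3), and (A3) holds with $\gamma_k=1$. By
Lemma~\ref{lem:McC}, (A1) holds with $\alpha_k=\alpha$, and (A2) is
\eqref{eq:McC} with $T_k$ in place of $S^+$. In cases (1) and (2) we have
$\norm{T_ke}_{B_k}=\norm{S_k^+e}_{B_k}$, so $\beta_k=\alpha$ is possible. In
case (3) we take $\beta_k=1$. Now apply \eqref{eq:exp}.
\end{proof}

Next, we show that the recursion \eqref{eq:rec} cannot be improved for any
choice of the constants.

\begin{theorem}\label{thm:sharp}
Let $L\ge1$, $\alpha_k,\beta_k\in(0,1]$ and $\gamma_k\ge1$ be given. There is a
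real V-cycle with $n=3L+1$, $G_0=B=I$, $R_k=P_k$ and $T_k=S_k$ that is
admissible with these constants and satisfies
\[
  \rho(E_0)=\norm{E_0}_2=r_0 .
\]
The matrix $A$ can be chosen orthogonal with $\norm{A-I}_2\le\max_k\phi_k$.
Alternatively, it can be chosen symmetric and indefinite.
\end{theorem}

\begin{proof}
\emph{The hierarchy.} Let $f$ and $u_j,v_j,w_j$, $j=0,\dots,L-1$, be the
standard basis vectors of $\mathbb R^{3L+1}$. Set $\calX_j=\spn\{u_j,v_j,w_j\}$
and
\[
  v_j'=v_j\cos\phi_j+w_j\sin\phi_j,\qquad w_j'=-v_j\sin\phi_j+w_j\cos\phi_j .
\]
Define $A$ by $Af=f$, $Au_j=u_j$, $Av_j'=v_j$ and $Aw_j'=\pm w_j$. With the plus
sign, $A$ consists of plane rotations by the angles $\phi_j$, so
$\norm{A-I}_2\le\max_j\phi_j$. With the minus sign, it consists of reflections
and is symmetric and indefinite. The rest of the proof is the same for both
signs.

Level $k$ is spanned by all basis vectors except $w_0,\dots,w_{k-1}$, and
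$P_k=R_k$ is the inclusion of level $k+1$ in level $k$. Then $B_k=I$. The matrix
$A_k$ agrees with $A$ on $f$ and on $\calX_j$ for $j\ge k$, while $A_ku_j=u_j$
and $A_kv_j=v_j\cos\phi_j$ for $j<k$. By \eqref{eq:C}, $G_k=A_k^TA_k$. This
matrix is diagonal, with entry $\cos^2\phi_j$ at $v_j$ for $j<k$ and entry $1$
elsewhere. The range of $\Pi_k$ is the orthogonal complement of $w_k$, and its
kernel is $\spn\{w_k'\}$. Hence
\begin{equation}\label{eq:exPi}
  I-\Pi_k=\gamma_kw_k'w_k^T,\qquad
  d_{G_k}(x,\calR(\Pi_k))=\abs{w_k^Tx},\qquad
  d_{I}(y,\calR(\Pi_k^T))=\abs{w_k'^Ty}.
\end{equation}
In particular, (A3) holds with equality.

\emph{The extremal vectors.} Let $(s_k,t_k)$ be a maximizer in \eqref{eq:F} for
$F(r_{k+1};\alpha_k,\beta_k,\gamma_k)$. We choose unit vectors
$x_k,y_k\in\calX_k$ as follows.
\begin{itemize}
\item If $s_k\ge\phi_k$, let $x_k=v_k\cos s_k+w_k\sin s_k$. Otherwise take
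$x_k\in\spn\{u_k,v_k'\}$ with $v_k'^Tx_k=\sin s_k/\sin\phi_k$.
\item If $t_k\ge\phi_k$, let $y_k=-v_k'\cos t_k+w_k'\sin t_k$. Otherwise take
$y_k\in\spn\{u_k,v_k\}$ with $v_k^Ty_k=-\sin t_k/\sin\phi_k$.
\end{itemize}
In all cases,
\[
\begin{aligned}
  w_k^Tx_k&=\sin s_k, & w_k'^Tx_k&=\sin(\max\{s_k-\phi_k,0\}),\\
  w_k'^Ty_k&=\sin t_k, & w_k^Ty_k&=\sin(\max\{t_k-\phi_k,0\}).
\end{aligned}
\]
Both $Z_kx_k$ and $P_k^Ty_k$ lie in $\spn\{u_k,v_k\}$. By
Lemma~\ref{lem:quot}~(1), there are $e_{k+1},z_{k+1}\in\spn\{u_k,v_k\}$ with
\begin{equation}\label{eq:down}
  Z_kx_k=c_{\phi_k}(s_k)\,e_{k+1},\qquad
  P_k^Ty_k=c_{\phi_k}(t_k)\,z_{k+1},\qquad
  \norm{e_{k+1}}_{G_{k+1}}=\norm{z_{k+1}}_2=1 .
\end{equation}
We also set $e_0=z_0=f$. Then $e_k$, $G_ke_k$ and $z_k$ are orthogonal to
$\calX_k$ in both the Euclidean and the $G_k$-inner product.

\emph{The smoothers.} Define
\[
  S_k=T_k=\frac{x_ke_k^TG_k}{h_{\alpha_k}(s_k)}
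         +\frac{z_ky_k^T}{h_{\beta_k}(t_k)} .
\]
Since $G_k\le I$, we have $\norm{z_k}_{G_k}\le1$ and $\norm{G_ke_k}_2\le1$.
Using \eqref{eq:exPi}, $h_\alpha,h_\beta\ge1$ and Bessel's inequality, we get
for all $e$ and $z$
\[
\begin{aligned}
  \norm{S_ke}_{G_k}^2+\kappa_{\alpha_k}^{-1}\abs{w_k^TS_ke}^2
  &\le\abs{\ip{e,e_k}_{G_k}}^2+\abs{\ip{e,y_k}_{G_k}}^2\le\norm{e}_{G_k}^2,\\
  \norm{T_k^Tz}_2^2+\kappa_{\beta_k}^{-1}\abs{w_k'^TT_k^Tz}^2
  &\le\abs{x_k^Tz}^2+\abs{z_k^Tz}^2\le\norm{z}_2^2 .
\end{aligned}
\]
These are (A1) and (A2). Moreover, $S_ke_k=x_k/h_{\alpha_k}(s_k)$ and
$T_k^Tz_k=y_k/h_{\beta_k}(t_k)$. Therefore \eqref{eq:split}, \eqref{eq:exPi} and
\eqref{eq:down} give
\begin{equation}\label{eq:pair}
  z_k^TE_ke_k=
  \frac{\gamma_k\sin s_k\sin t_k
        +c_{\phi_k}(s_k)\,c_{\phi_k}(t_k)\;z_{k+1}^TE_{k+1}e_{k+1}}
       {h_{\alpha_k}(s_k)\,h_{\beta_k}(t_k)} .
\end{equation}
By induction, $z_k^TE_ke_k=r_k$, and so $f^TE_0f=r_0$. Theorem~\ref{thm:main}
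gives $\norm{E_0}_2\le r_0$. This forces $E_0f=r_0f$.
\end{proof}

Multiplying all smoothers by a factor slightly below one preserves (A1) and (A2)
and changes $E_0$ arbitrarily little. Hence $r_0$ is still the supremum if one
insists on strictly contractive smoothers with nonsingular $M_k^{-1}$, as in
\cite{NR26b}.

\begin{corollary}\label{cor:threshold}
Let $\alpha,\beta\in(0,1)$ and $\gamma\ge1$. Consider all V-cycles, with any
number of levels, that are admissible with the constants
$(\alpha,\beta,\gamma)$ on every level. Then
\[
  \sup\norm{E_0}_B=\sup\rho(E_0)=
  \begin{cases}
    \sqrt{\alpha\beta} & \text{if }\gamma=1,\\[1mm]
    \gamma\sqrt{\dfrac{\alpha\beta}{(1-\alpha)(1-\beta)}} & \text{if }\gamma>1 .
  \end{cases}
\]
In particular, for $\alpha=\beta$ and $\gamma>1$ the supremum is less than one
if and only if $\alpha<1/(1+\gamma)$. If $\alpha=\beta\ge1/2$, there are
divergent admissible V-cycles for every $\gamma>1$.
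\end{corollary}

\begin{proof}
By Theorems~\ref{thm:main} and~\ref{thm:sharp}, both suprema equal
$\sup_Lr_0$. For $\gamma=1$ we use Proposition~\ref{prop:F}~(1). For $\gamma>1$,
Proposition~\ref{prop:F}~(2) holds with $\varepsilon>0$ and gives
\begin{equation}\label{eq:lower}
  r_\infty\bigl(1-(1+\varepsilon)^{-L}\bigr)\le r_0\le r_\infty .
\end{equation}
Letting $L\to\infty$ proves the claim.
\end{proof}

For fixed $\alpha=\beta\in(1/2,1)$ and $\phi\to0$, the bounds \eqref{eq:exp} and
\eqref{eq:lower} show that the smallest number of levels at which divergence can
occur is of order $\phi^{-2}$.

The jump at $\gamma=1$ is not caused by the special smoothers in
Theorem~\ref{thm:sharp}. To see this, we use the familiar fact that a product of
many projections can turn a vector through a right angle with almost no loss of
length.

\begin{proposition}
Corollary~\ref{cor:threshold} remains true if every $S_k$ is required to be
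$G_k$-self-adjoint and every $T_k$ to be $B_k$-self-adjoint, all with
eigenvalues in $[0,1]$.
\end{proposition}

\begin{proof}
Fix $L$, and let $r_i$ and $(s_i,t_i)$ be the values and maximizers of the
$L$-level recursion \eqref{eq:rec}. Let $J\ge2$ and $\theta=\pi/(2J)$. We use
the hierarchy from the proof of Theorem~\ref{thm:sharp} with $L$ groups of $J+1$
coarsening steps. In each group, the first $J$ steps have the angle $0$ and the
last has the angle $\phi$.

Let $k$ be the last level of group $i$. Choose $x_k,y_k$ as before for the
angles $(s_i,t_i)$, and set
\[
  S_k=I-(1-\sqrt\alpha)w_kw_k^T,\qquad T_k=I-(1-\sqrt\beta)w_k'w_k'^T .
\]
These matrices satisfy (A1) and (A2) with equality, and
$\hat e=S_k^{-1}x_k/h_\alpha(s_i)$ and $\hat z=T_k^{-1}y_k/h_\beta(t_i)$ are
unit vectors in $\calX_k$.

Let $e,z$ be the vectors that the previous group passes on by \eqref{eq:down},
with $e=z=f$ for the first group. On the $j$-th level $\ell$ of the group,
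$1\le j\le J$, let $S_\ell$ be the $G_\ell$-orthogonal projection onto the span
of $e\cos j\theta+\hat e\sin j\theta$. Let $T_\ell$ be the orthogonal projection
onto the span of $z\cos j\theta+\hat z\sin j\theta$. Both vectors are orthogonal
to $w_\ell=w_\ell'$. Hence (A1) and (A2) hold, the first term in
\eqref{eq:split} vanishes, and $Z_\ell$ and $P_\ell^T$ leave these vectors and
their norms unchanged.

These $J$ levels thus carry $e,z$ to $\hat e,\hat z$ and multiply the pairing by
$\cos^{2J}\theta$. So each group acts as in \eqref{eq:pair}, up to this factor.
Since $\cos^{2J}\theta\to1$, we get $f^TE_0f\to r_0$ as $J\to\infty$. Finally,
$E_0=\lambda pq^T$ for a scalar $\lambda$ and unit vectors $p,q$ at angle
$\theta$ from $f$. Therefore
$\rho(E_0)\ge\abs{\lambda}\cos2\theta\ge\abs{f^TE_0f}\cos2\theta$, and the
right-hand side tends to $r_0$.
\end{proof}

One may ask whether (A1) can be posed in the Galerkin norm, so that only the
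matrices $B_k$ of \cite{NR26b} are needed. The following example shows that no
level-independent bound is possible then, for any $\alpha,\beta\in(0,1]$ and
$\gamma>1$.

\begin{example}
Take the hierarchy from the proof of Theorem~\ref{thm:sharp} with
$\phi_k=\phi>0$. Put $u_{-1}=v_{-1}=f$, $q=(1+\alpha\tan^2\phi)^{1/2}$ and
$x_k=(v_k+\alpha\tan\phi\,w_k)/q$. Define
\[
  S_k=x_kv_{k-1}^T,\qquad T_k=u_{k-1}u_k^T\quad(k<L-1),\qquad
  T_{L-1}=\sqrt\beta\,u_{L-2}w_{L-1}'^T .
\]
Then (A2) and (A3) hold, and (A1) holds with $B_k=I$ in place of $G_k$. From
\eqref{eq:exPi} we get $Z_kx_k=qv_k$. It follows that
$E_kv_{k-1}=\lambda_ku_{k-1}$, where
$\lambda_{L-1}=\alpha\sqrt\beta\,\gamma\tan\phi/q$ and
$\lambda_k=q\lambda_{k+1}$. Hence
\[
  \rho(E_0)\ge\alpha\sqrt\beta\,\gamma\tan\phi\;q^{L-2}\to\infty
  \qquad(L\to\infty).
\]
\end{example}

Although one smoothing step may not be enough, a fixed number of steps suffices
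under the sector condition.

\begin{corollary}\label{cor:steps}
Let the V-cycle be admissible with constants $\alpha,\beta<1$ and $\gamma$ on
every level. Let $S_k$ in the $G_k$-norm and $T_k^+$ in the $B_k$-norm satisfy
the sector condition with constant $m$. Then the V-cycle with the smoothers
$S_k^{\nu_1}$ and $T_k^{\nu_2}$, $\nu_1,\nu_2\ge1$, satisfies
\[
  \norm{E_0^{\nu_1,\nu_2}}_B\le
  \frac{(1+4m)\,\gamma\sqrt{\kappa_\alpha\kappa_\beta}}{\sqrt{\nu_1\nu_2}} .
\]
If $\gamma=1$ and $\alpha=\beta$, then $\norm{E_0^{\nu,\nu}}_B\le C/(C+\nu)$
with $C=(1+4m)\kappa_\alpha$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:steps} to $S_k$ and $T_k^+$. Then use \eqref{eq:uniform}
for the first bound and \eqref{eq:exp} for the second.
\end{proof}

We close with a class of methods for which the assumptions can be checked
directly. It uses $R_k=P_k$ and, for diagonal $D_k$, a damped Jacobi-type
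smoother on both sides. The skew-Hermitian part may be of the same order as the
Hermitian part on all levels.

\begin{corollary}
Let $R_k=P_k$, and let $H_k$ and $N_k$ be the Hermitian and skew-Hermitian parts
of $A_k$, with $H_0$ HPD. Suppose that for $k<L$ there are HPD matrices
$D_k\ge H_k$ such that, for all $x$,
\[
  d_{H_k}(x,\calR(P_k))\le K\norm{H_kx}_{D_k^{-1}},\qquad
  \norm{N_kx}_{D_k^{-1}}\le\eta\norm{H_kx}_{D_k^{-1}},
\]
where $\eta<1$. Let $S_k=T_k=I-\omega D_k^{-1}A_k$ with $\omega=(1-\eta)/2$.
Then, for all $L$ and all $\nu_1,\nu_2\ge1$,
\[
  \norm{E_0^{\nu_1,\nu_2}}_{H_0}\le\frac{8\sqrt2}{1-\eta}
  \Bigl(1+\frac{2K}{(1-\eta)^2}\Bigr)^2\frac1{\sqrt{\nu_1\nu_2}} .
\]
\end{corollary}

\begin{proof}
We omit the level index. The matrix $H^{-1/2}NH^{-1/2}$ is normal and similar to
$NH^{-1}$, and $\norm{NH^{-1}}_{D^{-1}}\le\eta$. So its spectral norm is at most
$\eta$, and
\[
  A^HH^{-1}A=AH^{-1}A^H=H+N^HH^{-1}N\le2H .
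\]
We choose $B=H$ and $G=\frac12A^HH^{-1}A$ on the finest level. By
\eqref{eq:hier} and \eqref{eq:C}, these formulas then hold on every level. For
$u=(I-\Pi)e$ we have $P^HAu=0$, and therefore
\[
  \norm{u}_H^2=\operatorname{Re}(e^HAu)\le\norm{A^He}_{H^{-1}}\norm{u}_H
  =\sqrt2\,\norm{e}_G\norm{u}_H .
\]
This is (A3) with $\gamma=\sqrt2$.

The map $e\mapsto Ae/\sqrt2$ is an isometry from the $G$-norm to the
$H^{-1}$-norm. It turns $S$ into $\hat S=I-\omega AD^{-1}$ and $\calR(P)$ into
$\calR(AP)$. The isometry $z\mapsto Hz$ from the $H$-norm to the $H^{-1}$-norm
turns $T^+$ into $I-\omega A^HD^{-1}$ and $\calR(H^{-1}A^HP)$ into
$\calR(A^HP)$. As the assumptions are invariant under $N\mapsto-N$, it suffices
to study $\hat S$ in the $H^{-1}$-norm. We have
\[
  \ip{(I-\hat S)x,y}_{H^{-1}}=\omega\ip{x,y-NH^{-1}y}_{D^{-1}},\qquad
  \norm{(I-\hat S)x}_{H^{-1}}^2\le2\omega^2\norm{x}_{D^{-1}}^2 .
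\]
It follows that
\[
  [x]^2=\norm{x}_{H^{-1}}^2-\norm{\hat Sx}_{H^{-1}}^2
  \ge\bigl(2\omega(1-\eta)-2\omega^2\bigr)\norm{x}_{D^{-1}}^2
  =2\omega^2\norm{x}_{D^{-1}}^2 .
\]
Hence $\norm{(I-\hat S)x}_{H^{-1}}\le[x]$, and \eqref{eq:sector} holds with
$m=(1+\eta)/(1-\eta)$, for which $1+4m\le8/(1-\eta)$. Since
$HA^{-1}=(I+NH^{-1})^{-1}$, we also have
\[
  d_{H^{-1}}(x,\calR(AP))\le\sqrt2\,d_H(A^{-1}x,\calR(P))
  \le\frac{\sqrt2K}{1-\eta}\norm{x}_{D^{-1}}\le\frac{2K}{(1-\eta)^2}\,[x].
\]
By the triangle inequality, $\hat S$ satisfies \eqref{eq:smoother} with
$\kappa_\alpha=(1+2K/(1-\eta)^2)^2$. Corollary~\ref{cor:steps} now gives the
claim.
\end{proof}

\section{Conclusion}

We determined the exact worst-case convergence factor of Petrov--Galerkin
V-cycles under McCormick's smoothing property, posed in the quotient norm for
the pre-smoother and in the Galerkin norm for the post-smoother. The bound of
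Nabben and Rooch is the special case of orthogonal corrections and adjoint
smoothers. For oblique corrections with constant $\gamma>1$ and equal smoothing
constants $\alpha$, the sharp level-independent bound is
$\gamma\alpha/(1-\alpha)$. Under a sector condition, additional smoothing steps
reduce it like $1/\nu$. Our assumptions require the smoothers to be nonexpansive
in these particular norms, which has to be verified for each method. The
extremal examples are algebraic, so a given discretization may converge faster
than the worst case.

\end{document}
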